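# A Computability Dichotomy for the Worst-Case Design of Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a plant with bounded disturbances whose state is measured exactly, encoded, and sent to the controller over one finite-alphabet link. The link has bounded delays, memoryless corruption, and dropouts limited by finitely many forbidden patterns. We determine the links for which the best worst-case accuracy, over all coders and controllers, can be computed. With prompt acknowledgments it can be computed for every link, every effectively given incrementally stable plant on a compact box, and every finite transition system specification. Finite-state designs then come arbitrarily close to it. Without acknowledgments this remains true if and only if the link is useless, or is lossless with equal packing and covering numbers. Over every other link, including a one-bit link that never drops two consecutive packets, even the least achievable peak of the state of a stable linear plant is uncomputable. For some such plant, every computable controller misses the optimum by a fixed margin.

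## 1. Introduction

In a Networked Control System (NCS) the feedback loop is closed over a digital network that quantizes, delays and loses data. Symbolic methods aim to design such loops automatically: the plant and the network are replaced by a finite model, on which a controller for a logic specification is synthesized. Borri, Pola and Di Benedetto [1] built such models for incrementally stable nonlinear plants, using alternating approximate bisimulation [4] and treating bounded dropouts as additional delay. Extensions appear in [2, 3].

A central motivation in [1] is completeness: when synthesis fails, one would like to conclude that the specification cannot be met. The models of [1, 2] fix the quantizer and the transmission scheme, so any such conclusion concerns that scheme only. Moreover, a finer quantizer produces longer packets and so changes the delays. This leaves a basic question. For a *given network*, can one compute the best accuracy that *any* coder and controller achieve, and approach it with a symbolic design?

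This paper answers the question for a loop with an exact state sensor, bounded disturbances and one link of the class described in Section 3. There are two results. The first (Theorem 5.1) solves the problem for effectively given incrementally stable plants on compact boxes, when the link has prompt acknowledgments or is *tame*. Tame links are those that guarantee no information at all, and the lossless ones equivalent to a noiseless channel.

The second and main result (Theorem 6.4) shows that, without acknowledgments, the problem is unsolvable for *every* other link of the class. This holds already for linear plants with nilpotent state matrix, inputs and disturbances in boxes, and the objective of keeping $\sup_t\|x_t\|$ small. The optimum cannot be approximated, and for some plants no computable controller comes close to it. So delay and loss differ in kind: bounded delay leaves the problem computable, whereas unacknowledged bounded loss, however rare, does not.

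Acknowledgments are known to govern the separation principle in LQG control [6]. Boche, Böck and Deppe [13] prove non-semi-decidability results for estimating and stabilizing unstable plants, with the transition probabilities of the channel given as computable reals. In Theorem 6.4 the link is fixed, the plant is stable, the data are rational, and there is a gap.

Undecidability of games with incomparable information is classical [7, 8], as is the need for non-computable strategies [9]. The closest classifications are those of Bérard et al. [11] and Bollig et al. [12]. They concern two processes that both produce outputs and exchange unbounded messages, under specifications that may refer to the link. In [12], synthesis is decidable exactly when consensus is repeatedly solvable in bounded time. That criterion does not carry over to our setting: under bounded dropouts, repetition delivers any value in bounded time, yet the problem is unsolvable.

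Our positive result combines known ideas, namely approximately complete abstractions [1, 4, 5] and knowledge sets for nested information [7, 14, 15]. In the negative result, laying out a computation along a chain of indistinguishable histories follows [8, 10]. The new work is to force this structure on an arbitrary non-tame link, when the coder sees the whole state and acts only through the link, and when all constraints on the plant are convex.

Section 2 fixes notation and Section 3 describes the NCS. Section 4 studies equivalence of channels. Sections 5 and 6 prove the two results. Section 7 gives an example and Section 8 concludes.

## 2. Notation

We write $\mathbb N_0$ for the nonnegative integers and $[a;b]$ for the integers from $a$ to $b$. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the infinity norm and the $1$-norm. A *box* is a product of compact intervals with rational endpoints, possibly degenerate.

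For a box $Y$ and a rational $\mu>0$, $[Y]_\mu$ is a finite set of rational points of $Y$ such that every $y\in Y$ is within $\mu$ of one of them. A nearest one is denoted by $[y]$, with ties broken in a fixed order. The set of finite words over $B$ is $B^*$, and $B_\bot=B\cup\{\bot\}$.

## 3. Networked Control Systems

*Plant.* The plant $P$, observed at the sampling times, is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_0\in X_0\subseteq X,\quad u_t\in U,\quad w_t\in W,$$
where $w$ is an arbitrary disturbance. We assume that:

- **(A.1)** $X,X_0,U,W$ are boxes. The map $f:X\times U\times W\to X$ has a known Lipschitz constant $L$ and can be evaluated to any precision at rational points.
- **(A.2)** $P$ is incrementally globally asymptotically stable [16]. That is, for a known computable $\mathcal{KL}$ function $\beta$, any two trajectories with the same $u$ and $w$ satisfy $\|x_t-x'_t\|\le\beta(\|x_0-x'_0\|,t)$.

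We call $P$ *nilpotent linear* if $f=\mathsf Ax+\mathsf Bu+w$, with rational matrices and $\mathsf A$ nilpotent. Then (A.2) holds automatically.

*Limited bandwidth and corruption.* At each time $t$ one packet $a_t$ from a finite alphabet $A$ is sent. A *channel* $\Gamma$ assigns to each $a\in A$ a nonempty subset $\Gamma(a)$ of a finite alphabet $B$, called an *edge*. The *outcome* $b_t$ of the packet is an arbitrary element of $\Gamma(a_t)$, or $\bot$ if the packet is lost. The noiseless channel $I_k$ has $A=B=[1;k]$ and $\Gamma(a)=\{a\}$.

*Packet dropout.* We assume that:

- **(A.3)** There is a finite family $\mathcal F$ of finite subsets of $\mathbb N_0$, each containing $0$. A set of loss times can occur, and is called *admissible*, exactly when it contains no translate $t+F$ with $F\in\mathcal F$.

The family $\{[0;m]\}$ allows at most $m$ consecutive dropouts, as in [1]. Constraints such as "at most $m$ losses in any $k$ consecutive packets" are also covered. The link is *lossless* if $\{0\}\in\mathcal F$, and *lossy* otherwise.

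*Time-varying bounded delays.* We assume that:

- **(A.4)** Packets carry time stamps, and delivered packets have arbitrary delays in $[0;d]$.

The network may always use the delay $d$, and the controller may buffer early packets. We therefore lose nothing by taking every delay equal to $d$. The *network* is $\mathcal N=(\Gamma,\mathcal F,d)$.

*Coder and controller.* The coder is located at the sensor and the controller at the actuator. A *design* consists of arbitrary maps
$$a_t=E_t(x_0,\dots,x_t),\qquad u_t=C_t(b_0,\dots,b_{t-d}).$$
In a design *with acknowledgments*, $E_t$ may also depend on $b_0,\dots,b_{t-d-1}$. If there is no corruption, this takes one bit of feedback per packet.

A design is *symbolic* if both parts are finite-state machines, the control values are rational, and the coder reads $x_t$ through a finite partition defined by rational linear inequalities. A controller is *computable* if an algorithm evaluates the maps $C_t$ to any precision. Symbolic controllers are computable.

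*Specification.* As in [1, 2], a specification $\mathcal Q$ is a non-blocking finite transition system with at least one initial state. Its states are rational points of the space containing $X$. The *error* of a design is the infimum of the $\varepsilon$ such that every closed-loop trajectory satisfies $\|x_t-q_t\|\le\varepsilon$ for all $t$, for some run $q_0q_1\dots$ of $\mathcal Q$.

The *optimal error* $\varepsilon^*$ is the infimum over all designs, with or without acknowledgments as the case may be. The *regulation* specification has the origin as its only state. Its error is the worst-case value of $\sup_t\|x_t\|$.

**Problem 3.1.** For a fixed network, find an algorithm which, given $P$, $\mathcal Q$ and a rational $\eta>0$, returns:

1. a rational number within $\eta$ of $\varepsilon^*$;
2. a symbolic design with error at most $\varepsilon^*+\eta$.

## 4. Channels, simulation and equivalence

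The following notion is familiar from zero-error information theory; see, e.g., [21].

**Definition 4.1.** A channel $\Gamma$ *simulates* $\Gamma'$ if there are maps $g:A'\to A$ and $D:B\to B'$ with $D(\Gamma(g(a')))\subseteq\Gamma'(a')$ for all $a'\in A'$. Two channels are *equivalent* if each simulates the other.

**Lemma 4.2.** If $\Gamma$ simulates $\Gamma'$, every design without acknowledgments for $(\Gamma',\mathcal F,d)$ yields one for $(\Gamma,\mathcal F,d)$ with no larger error. Symbolic designs and computable controllers are preserved.

*Proof.* Apply $g$ to each packet and $D$ to each delivered outcome. Every trajectory of the new loop is a trajectory of the old one. ∎

The *packing number* $\operatorname{pack}\Gamma$ is the largest number of pairwise disjoint edges. The *covering number* $\operatorname{cov}\Gamma$ is the least size of a subset of $B$ that meets every edge.

By Definition 4.1, $\Gamma$ simulates $I_k$ exactly when $\operatorname{pack}\Gamma\ge k$, and $I_k$ simulates $\Gamma$ exactly when $\operatorname{cov}\Gamma\le k$. Simulation is transitive, so both numbers are invariant under equivalence. They coincide exactly when $\Gamma$ is equivalent to a noiseless channel.

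**Definition 4.3.** A network is *useless* if $\mathcal F=\emptyset$ or $\operatorname{cov}\Gamma=1$. It is *tame* if it is useless, or if it is lossless and $\operatorname{pack}\Gamma=\operatorname{cov}\Gamma$.

The next lemma adapts the notion of the core of a graph [17].

**Lemma 4.4.** Every channel is equivalent to a channel $\Gamma$, called a *core*, with the following properties.

(i) $\Gamma(a)\not\subseteq\Gamma(a')$ for $a\ne a'$, and every output lies in some edge.

(ii) If $(g,D)$ is a simulation of $\Gamma$ by itself, then $g$ and $D$ are bijections, and $D$ maps edges onto edges.

*Proof.* Choose an equivalent channel with $|A|+|B|$ minimal. If (i) failed, we could delete the input $a'$ or the unused output.

For (ii), the channel $a\mapsto D(\Gamma(a))$ with output alphabet $D(B)$ is equivalent to $\Gamma$. Hence $D$ is a bijection. Take $n\ge1$ with $D^n$ the identity. Then $\Gamma(g^n(a))\subseteq\Gamma(a)$, so $g^n$ is the identity by (i). In the chain
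$$|\Gamma(a)|\ge|\Gamma(g(a))|\ge\dots\ge|\Gamma(g^n(a))|=|\Gamma(a)|$$
all terms are equal. Therefore $D(\Gamma(g(a)))=\Gamma(a)$. ∎

**Lemma 4.5.** If $\mathcal F\ne\emptyset$, there is $F^*\in\mathcal F$ such that $\Lambda\cup(t+(F^*\setminus\{0\}))$ is admissible for every $t$ and every admissible $\Lambda\subseteq[0;t-1]$ with $|\Lambda|\le1$.

*Proof.* For a lossless link take $F^*=\{0\}$. Otherwise discard each member of $\mathcal F$ that contains a translate of another member, which does not change admissibility. Among the remaining members choose $F^*$ whose least positive element $j^*$ is largest.

Suppose the set in the statement contains a translate of a remaining member $F$. This translate is not contained in $t+(F^*\setminus\{0\})$, so it starts at the point of $\Lambda$. Its next point is at least $t+j^*$. Thus the least positive element of $F$ exceeds $j^*$, a contradiction. ∎

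## 5. Symbolic control design over acknowledged and tame networks

We first build a finite model for the case with acknowledgments. Fix $\mu$, and let $\hat f$ be a rational approximation of $f$ within $\mu$ on $[X]_\mu\times[U]_\mu\times[W]_\mu$. For $\xi,\xi'\in[X]_\mu$ and $u\in[U]_\mu$, write $\xi\xrightarrow{u}\xi'$ if
$$\|\xi'-\hat f(\xi,u,w)\|\le(L+2)\mu\quad\text{for some }w\in[W]_\mu.\tag{5.1}$$
Then $[x]\xrightarrow{u}[f(x,u,w)]$ for all $x\in X$ and $w\in W$.

Put $c_t=b_{t-d}$, with $c_t=\bot$ for $t<d$. The network has a finite state $\nu_t$, which records $\min(t,d)$, the packets in transit, and the recent losses needed to check (A.3). The pair $(\nu_t,a_t)$ determines the possible values of $c_t$, and $(\nu_t,a_t,c_t)$ determines $\nu_{t+1}$.

Fix a tolerance $\varepsilon$. A *position* is a triple $(\xi,\nu,R)$, where $R$ is a set of states of $\mathcal Q$. It is *safe* if $R\neq\emptyset$. It is *initial* if $\xi$ is within $\mu$ of $X_0$, $\nu=\nu_0$, and $R$ consists of the initial states within $\varepsilon$ of $\xi$.

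Given a packet $a$, a possible value $c$ and an input $u$, a successor $(\xi',\nu',R')$ satisfies $\xi\xrightarrow{u}\xi'$ and has the updated network state $\nu'$. The set $R'$ consists of the successors of states in $R$ that lie within $\varepsilon$ of $\xi'$.

For a set $K$ of positions and a map $\mathbf a:K\to A$, let $\operatorname{Post}(K,\mathbf a,c,u)$ be the set of successors under $(\mathbf a(m),c,u)$ of those $m\in K$ for which $c$ is possible. Call a family of sets of safe positions *invariant* if each member $K$ admits maps $\mathbf a:K\to A$ and $\mathbf u:B_\bot\to[U]_\mu$ such that $\operatorname{Post}(K,\mathbf a,c,\mathbf u(c))$ is in the family for every $c$. The largest invariant family is found by repeatedly deleting members that violate this condition.

Call $\varepsilon$ *feasible* if this largest family contains the set of all initial positions. Feasibility is monotone in $\varepsilon$, holds for large $\varepsilon$, and changes only at the finitely many distances $\|\xi-q\|$. So the least feasible tolerance $\varepsilon_\mu$ is a rational number that can be computed.

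**Theorem 5.1.** Under (A.1)–(A.4), Problem 3.1 is solvable for every network with acknowledgments, and for every tame network without them. The algorithm is uniform in the network.

*Proof.* First consider designs with acknowledgments. Choose $T$, and then $\mu$, so that $\theta+\mu\le\eta$, where
$$\theta=\beta(\operatorname{diam}X,T)+(2L+3)\mu\sum_{i=0}^TL^i.$$

We construct a symbolic design with error at most $\varepsilon_\mu+\mu$. Both parties maintain a member $K_t$ of the largest invariant family at tolerance $\varepsilon_\mu$, starting with the initial positions. Let $\mathbf a,\mathbf u$ be the maps attached to $K_t$. The coder also maintains the position $m_t$ with $\xi_t=[x_t]$, and sends $\mathbf a(m_t)$. The controller applies $\mathbf u(c_t)$. Both then pass to $\operatorname{Post}(K_t,\mathbf a,c_t,\mathbf u(c_t))$, which the coder can do because it learns $c_t$ at time $t+1$.

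By induction $m_t\in K_t$, so $m_t$ is safe for all $t$. König's lemma gives a run of $\mathcal Q$ within $\varepsilon_\mu$ of $(\xi_t)$, and hence within $\varepsilon_\mu+\mu$ of $(x_t)$.

Next we show that $\varepsilon_\mu\le\varepsilon^*+\theta$. Take any design with error less than $\varepsilon$. A *coupled history* is a finite closed-loop history of this design with disturbances $w_i\in[W]_\mu$, together with points $\xi_i\in[X]_\mu$ satisfying
$$\|\xi_0-x_0\|\le\mu,\qquad\|\xi_{i+1}-\hat f(\xi_i,[u_i],w_i)\|\le(L+2)\mu.$$
In a coupled history $\|\xi_{i+1}-f(\xi_i,u_i,w_i)\|\le(2L+3)\mu$. For $t\le T$, the Lipschitz bound gives $\|\xi_t-x_t\|\le\theta$. For $t>T$, compare both points with the exact trajectory started from $\xi_{t-T}$ under the same inputs and disturbances. The Lipschitz bound and (A.2) again give $\|\xi_t-x_t\|\le\theta$. So every coupled history ends in a safe position at tolerance $\varepsilon+\theta$.

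For a word $p=c_0\dots c_{t-1}$, let $K(p)$ be the set of positions reached by coupled histories with these receptions. For each $m\in K(p)$ select one such history, and let $\mathbf a(m)$ be the next packet sent in it. Put $\mathbf u(c)=[u]$, where $u$ is the input applied after receiving $pc$.

Every successor of $m$ is reached by extending the selected history with the disturbance provided by (5.1). Thus $\operatorname{Post}(K(p),\mathbf a,c,\mathbf u(c))\subseteq K(pc)$. The subsets of the sets $K(p)$ therefore form an invariant family, which contains the set of initial positions. Hence $\varepsilon+\theta$ is feasible.

We obtain $\varepsilon_\mu-\theta\le\varepsilon^*\le\varepsilon_\mu+\mu$. The number $\varepsilon_\mu$ and the design above solve the problem.

Now consider tame networks without acknowledgments. Over a lossless noiseless link the coder knows the outcomes, so the previous case applies. Lemma 4.2 extends this to lossless links with $\operatorname{pack}\Gamma=\operatorname{cov}\Gamma$. A useless network can produce one fixed sequence of outcomes whatever is sent. Every design is then matched by an open-loop one, and the problem is the same as over a lossless link with channel $I_1$. ∎

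## 6. Limits of control design over the remaining networks

Throughout this section the network is not tame and there are no acknowledgments. We turn a Turing machine into a problem of labeling received words, and then enforce that problem with a linear plant.

By Lemmas 4.2 and 4.4 we may assume that $\Gamma$ is a core. We identify its inputs with its set $\mathcal E$ of edges, and fix $F^*$ as in Lemma 4.5. Since $\operatorname{cov}\Gamma\ge2$, every output is missed by some edge.

Choose distinct edges $e^0,e^1$ whose intersection $H$ has the largest possible size. Choose outputs $\mathtt0\in e^0\setminus e^1$ and $\mathtt1\in e^1\setminus e^0$. Then
$$\text{no edge contains }H\cup\{\mathtt0,\mathtt1\},\tag{6.1}$$
since such an edge would differ from $e^0$ and meet it in more than $|H|$ points.

If the link is lossy, put $\star=\bot$. If it is lossless, the edges are not pairwise disjoint, because $\operatorname{pack}\Gamma\ne\operatorname{cov}\Gamma$. In that case $H\ne\emptyset$ and we choose $\star\in H$.

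A word $q\in B_\bot^*$ *fits* a word $\mathbf e\in\mathcal E^*$ of the same length if $q_t\in e_t\cup\{\bot\}$ for all $t$. Let $\mathcal P$ be the set of words with at most one $\bot$ if the link is lossy, and with none if it is lossless.

*Machines and labelings.* Consider a deterministic Turing machine on a one-way infinite tape. A configuration is a sequence $\gamma(0),\gamma(1),\dots$ over a finite alphabet, where the scanned cell also carries the control state. Put $\gamma(j)=\#$ for $j<0$. The next configuration is given by a finite table,
$$\gamma'(j)=\varphi(\gamma(j-1),\gamma(j),\gamma(j+1)),$$
and a halting configuration is its own successor.

An initial configuration has a fixed symbol $\alpha_{\rm in}$ in cell $0$ and arbitrary symbols from a given set $I$ elsewhere. A computation $\gamma_1,\gamma_2,\dots$ from an initial configuration is *safe* if it never enters the rejecting state.

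For $k\ge1$, let $\bar k$ record $k$ modulo $3$ and whether $k=1$. Define a finite nondeterministic automaton $\mathcal A$ over $B_\bot$ by the transitions
$$\begin{gathered}
\mathrm{start}\xrightarrow{h}\langle h\rangle\xrightarrow{h}\langle h\rangle\quad(h\in H),\qquad
\mathrm{start}\xrightarrow{\mathtt0}\langle\bar1\rangle,\qquad
\langle\bar k\rangle\xrightarrow{\mathtt0}\langle\overline{k+1}\rangle,\\
\langle\bar k\rangle\xrightarrow{\star}\langle\bar k;\#,\#,\alpha\rangle,\qquad
\langle\bar k;\alpha_1,\alpha_2,\alpha_3\rangle\xrightarrow{\mathtt1}\langle\bar k;\alpha_2,\alpha_3,\alpha\rangle .
\end{gathered}$$
Here $\alpha$ is any configuration symbol that does not carry the rejecting state. When $k=1$ we require $\alpha=\alpha_{\rm in}$ on the letter $\star$, and $\alpha\in I$ on the letter $\mathtt1$. Every other pair of a state and a letter leads to an absorbing state $\mathrm{idle}$.

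Put $r=|H|+2$. A *conflict* is a tuple $\Phi=(\Phi_1,\dots,\Phi_r)$ listing the states $\langle h\rangle$, $h\in H$, followed by two states
$$\langle\bar k;\alpha_1,\alpha_2,\alpha_3\rangle,\quad\langle\overline{k+1};\alpha_1',\alpha_2',\alpha_3'\rangle\quad\text{with }\alpha_3'\ne\varphi(\alpha_1,\alpha_2,\alpha_3).$$

A *labeling* $\lambda$ of $\mathcal P$ or of $B_\bot^*$ assigns a state to each word, so that the empty word gets $\mathrm{start}$ and $\lambda(q)\xrightarrow{b}\lambda(qb)$ always holds. It is *consistent* if no $r$ words that fit a common $\mathbf e$ have labels forming a conflict. Let $\gamma^\lambda_k(j)$ be the last symbol in the label of $\mathtt0^k{\star}\mathtt1^j$.

**Lemma 6.1.** (i) If $\lambda$ is a consistent labeling of $\mathcal P$, then $\gamma_1^\lambda,\gamma_2^\lambda,\dots$ is a safe computation.

(ii) Every safe computation yields a consistent labeling of $B_\bot^*$. If the computation starts from the blank tape and halts, a finite automaton computes this labeling.

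*Proof.* (i) The transitions ensure that $\gamma^\lambda_1$ is initial and that no rejecting symbol occurs. For $j\ge1$, the words $\mathtt0^k{\star}\mathtt1^j$, $\mathtt0^{k+1}{\star}\mathtt1^{j-1}$ and $h^{k+j+1}$, $h\in H$, all fit $(e^0)^{k+1}(e^1)^j$. Consistency gives
$$\gamma^\lambda_{k+1}(j-1)=\varphi\big(\gamma^\lambda_k(j-2),\gamma^\lambda_k(j-1),\gamma^\lambda_k(j)\big).$$

(ii) Resolve the choices of $\mathcal A$ so that $\gamma^\lambda_k=\gamma_k$. A conflict would involve the words $h^n$, $h\in H$, and two words $\mathtt0^k{\star}\mathtt1^j$ and $\mathtt0^{k'}{\star}\mathtt1^{j'}$ of length $n$, with $k'\equiv k+1\pmod 3$.

If $|k-k'|\ge2$, one of these two words has $\mathtt0$ and the other has $\mathtt1$ at position $\min(k,k')+1$, counting from $0$. This contradicts (6.1). Hence $k'=k+1$ and $j'=j-1$, and the two labels obey $\varphi$, so there is no conflict.

For a halting computation from the blank tape, $\gamma_k$ is constant for large $k$, and all cells beyond a fixed one are blank. Two bounded counters then suffice, together with the state of $\mathcal A$, to compute $\lambda$. ∎

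*Bits, commands and clauses.* A *window* is a path of $\mathcal A$ with between $1$ and $r-1$ transitions. Let $Z$ be a set of *bits*, consisting of $\rho_b$ for each $b\in B_\bot$ and $z_v$ for each window $v$. They are meant to report the current outcome and the latest part of a run of $\mathcal A$.

The input set is the whole cube $U=[0,1]^Z$, so integrality will have to be proved. A *literal* $\ell$ is a bit $z$ or its negation, with value $\ell(u)=u_z$ or $1-u_z$ respectively.

The set $S$ of *commands* consists of $\mathrm{send}(e)$ for $e\in\mathcal E$, $\mathrm{probe}(z)$ for $z\in Z$, and $\mathrm{test}(\Phi,j)$ for conflicts $\Phi$ and $j\in[1;r-1]$. Write $\mathbf 1_\sigma$ for the unit vector of $\sigma\in S$.

*Round* $t$ consists of:

- a vector $s_t\in[0,1]^S$;
- the packet $a_t$ and its outcome $b_t$;
- the *response* $u_{t+d}$, which is a function of $b_0\dots b_t$;
- the *readings* $y_t(\ell)=\ell(u_{t+d})+n_t(\ell)$, with $n_t(\ell)\in[0,1]$, for all literals $\ell$.

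Both $s_t$ and $n_t$ will be chosen by the disturbance.

A *clause* is an implication whose premises, if any, are commands and whose conclusion is a disjunction of literals. Square brackets indicate the round of each term. The *value* of a clause is
$$\sum_{\text{premises }\sigma[t']}\|s_{t'}-\mathbf 1_\sigma\|_1+\sum_{\text{literals }\ell[t']}y_{t'}(\ell).$$
This is nonnegative, and it is affine in $(s,y)$ for $s_{t'}\in[0,1]^S$.

A word of length $r-1$ has *rank* $i\in[1;r]$ if its first $i-1$ letters lie in $B\setminus e^0$ and, when $i<r$, its $i$-th letter is $\mathtt0$. We impose the following clauses for all $t\ge0$.

- **(C1)** $\bigvee_{b\in B_\bot}\rho_b[t]$.
- **(C2)** $\mathrm{send}(e)[t]\Rightarrow\neg\rho_b[t]$, for $b\in B\setminus e$.
- **(C3)** $\bigvee_{j\in F^*}\neg\rho_\bot[t+j]$.
- **(C4)** With $t'=t+d+1$, the clauses $\mathrm{probe}(z)[t']\Rightarrow z[t]\vee\neg\rho_{\mathtt0}[t']$ and $\mathrm{probe}(z)[t']\Rightarrow\neg z[t]\vee\neg\rho_b[t']$, for $b\in B\setminus e^0$.
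- **(C5)** A conjunctive normal form, without premises, of the following conditions. Exactly one bit $z_v$ is true in round $t$; call its window $v_t$. The bit $\rho_b[t]$ is true for the last letter $b$ of $v_t$. The window $v_{t+1}$ extends $v_t$ by one transition, dropping the first if the length would exceed $r-1$. For $t=0$ only, $v_t$ is a single transition out of $\mathrm{start}$.
- **(C6)** $\mathrm{test}(\Phi,1)[t],\dots,\mathrm{test}(\Phi,r-1)[t+r-2]\Rightarrow\neg z_v[t+r-2]$, whenever, for some $i$, the window $v$ starts at $\Phi_i$ and reads a word of rank $i$.

*The plant.* Let $N$ be the largest offset from $t$ in these finitely many clauses, and put $T=N+d+1$. The state $x_t$ has four blocks:

- the vectors $s_t,\dots,s_{t-T}$, with entries in $[0,1]$;
- the shifted readings $y_{t-d-1}-1,\dots,y_{t-T}-1$, with entries in $[-1,1]$;
- a start-up register $\chi^0,\dots,\chi^T\in[0,1]$;
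- a coordinate $\pi^c\in[0,2]$ for each clause $c$.

Initially $s_0$ is arbitrary, $\chi^0=1$, and all other coordinates are $0$. The first three blocks are shift registers. Their new entries are $s_{t+1}$, the numbers $\ell(u_t)+n_{t-d}(\ell)-1$, and $0$, respectively. In particular $\chi^i$ equals $1$ at time $i$ and $0$ at all other times.

Let $V_c(x_t)$ be the value of clause $c$ for round $t-T$, plus $\sum_{i<T}\chi^i$. If $c$ is imposed for round $0$ only, add also $1-\chi^T$. These extra terms make $V_c\ge1$ when the clause does not apply, and they vanish when it does. Take an integer $M\ge1$ that bounds all $V_c$ on the state box, and set
$$\pi^c_{t+1}=1+\frac{1-V_c(x_t)}{M}.$$

All constants can be absorbed into the box $W$. The shift registers feed the coordinates $\pi^c$, which feed nothing, and the state box is invariant. So this is a nilpotent linear plant, computed effectively from the machine. For the regulation specification and any $\delta\ge0$,
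$$\text{error}\le1+\delta/M\iff\text{every clause always has value}\ge1-\delta.\tag{6.2}$$
At time $t$ the coder's information is precisely $s_0,\dots,s_t$ and the readings of the rounds up to $t-d-1$.

**Lemma 6.2.** A consistent labeling $\lambda$ of $B_\bot^*$ yields a design with error at most $1$. The design is symbolic if a finite automaton computes $\lambda$.

*Proof.* In round $t$ the controller sets $\rho_{b_t}=1$. It also sets $z_v=1$ for the window $v$ formed by the last $\min(t+1,r-1)$ transitions of $\lambda$ along $b_0\dots b_t$. All other bits are $0$.

The coder *reads* $\sigma$ if $\|s_t-\mathbf 1_\sigma\|_1<1$, which holds for at most one command. It acts as follows.

- On $\mathrm{send}(e)$ it sends $e$. If it reads no command, it sends $e^0$.
- On $\mathrm{probe}(z)$ it sends $e^0$ if $y_{t-d-1}(z)\ge1$, and $e^1$ otherwise.
- On $\mathrm{test}(\Phi,1)$ it first stores an index $i_0$ such that $\Phi_{i_0}$ labels no word that fits $a_0\dots a_{t-1}$. Consistency provides one. On $\mathrm{test}(\Phi,j)$, including $j=1$, it sends $e^1$ if $j<i_0$, and $e^0$ otherwise. Initially $i_0=1$.

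A clause has value at least $1$ if one of its premises is not read or one of its literals is true. This settles (C1), (C2), (C3) and (C5).

Consider (C4). If the coder sends $e^0$, the first clause has value at least $y_t(z)\ge1$, and the second has a true literal. Otherwise $y_t(z)<1$, so $z[t]$ is false and the second clause holds. The first then holds because $\mathtt0\notin e^1$.

Consider (C6), and suppose the label before the test is $\Phi_i$. Then $i\ne i_0$. If $i<i_0$, the $i$-th outcome of the test lies in $e^1\cup\{\bot\}$, so it is not $\mathtt0$. If $i>i_0$, the $i_0$-th outcome lies in $e^0\cup\{\bot\}$. In neither case do the outcomes have rank $i$.

By (6.2) the error is at most $1$. If a finite automaton computes $\lambda$, the controller runs it, and the coder tracks the set of its states reached by words that fit the packets sent. ∎

The converse is the main step. Let $n_*$ be the largest number of literals in a clause, and put
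$$\kappa=\frac1{8n_*},\qquad\delta=\frac{\kappa}{(|F^*|+1)(|B|+1)}.$$

**Lemma 6.3.** A design with error at most $1+\delta/M$ yields a consistent labeling of $\mathcal P$. The labeling is computable if the controller is.

*Proof.* Write $z(p)$ for component $z$ of the response to the outcome word $p$. Call a round *open* if $n_t=0$. Call it *masked* if $n_t(\ell)=1-\ell(u_{t+d})$ for all $\ell$, so that all its readings equal $1$.

A *play* is a closed-loop trajectory in which each $s_t$ is the unit vector of a command and each round is open or masked. The readings of the first $d$ inputs, which precede round $0$, are always masked. A play is *plain* if it uses only commands $\mathrm{send}(e)$. Plays can be built round by round, since $a_t$ depends only on $s_0,\dots,s_t$ and on earlier readings.

By (6.2), if the premises of a clause are issued and its literals lie in open rounds, the values of these literals sum to at least $1-\delta$.

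*Step 1: outcomes are reported truthfully, up to a symmetry of the channel.* Suppose a word $p\bot$ is received in some play. It can then be received with any command in its last round, and with that round open. Each $b\in B$ is missed by some edge, so (C2) and (C1) give
$$\rho_b(p\bot)\le\delta\quad(b\in B),\qquad\rho_\bot(p\bot)\ge1-(|B|+1)\delta.\tag{6.3}$$

We prove by induction on length that every $p\in\mathcal P$ is received in a plain play with all rounds open. At the same time we find a permutation $D_p$ of $B$, mapping edges onto edges, such that for all $b\in B$
$$\rho_{D_p(b)}(pb)\ge1-\kappa,\qquad\rho_{b'}(pb)\le\kappa\quad\text{for }b'\in B_\bot\setminus\{D_p(b)\}.\tag{6.4}$$

Fix such a play for $p$, of length $t$. Let $g(e)$ be the edge sent if the next command is $\mathrm{send}(e)$. For $b\in g(e)$, deliver $b$. Continue with open rounds, losing exactly the further packets in $t+(F^*\setminus\{0\})$, as Lemma 4.5 allows. By (C3) and (6.3),
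$$\rho_\bot(pb)\le|F^*|(|B|+1)\delta.$$
Then (C1) gives
$$\sum_{b'\in B}\rho_{b'}(pb)\ge1-\kappa+|B|\delta.\tag{6.5}$$
So some $b'\in B$ has $\rho_{b'}(pb)>\delta$. By (C2), every such $b'$ lies in $e$.

Choose one such $b'$ as $D_p(b)$, and define $D_p$ arbitrarily on outputs lying in no $g(e)$. Then $D_p(g(e))\subseteq e$ for all $e$. By Lemma 4.4, $g$ and $D_p$ are bijections and $D_p$ maps edges onto edges. In particular every $b$ lies in some $g(e)$, so every $pb$ is received in an open plain play. So is $p\bot$, if it belongs to $\mathcal P$.

The choice of $b'$ was in fact unique, since two choices would give two permutations that differ at exactly one point. Together with (6.5) and the bound on $\rho_\bot(pb)$, this proves (6.4).

Define the *report* $\psi(p)$ recursively by $\psi(pb)=\psi(p)D_p(b)$ and $\psi(p\bot)=\psi(p)\bot$. The map $\psi$ is a bijection of $\mathcal P$ that preserves lengths and prefixes.

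*Step 2: responses are almost Boolean.* Let $p\in\mathcal P$ be nonempty and let $z\in Z$. Take an open plain play receiving $p$. Extend it by $d$ open plain rounds without losses, reaching $p'\in\mathcal P$. Then issue $\mathrm{probe}(z)$ in an open round, and let $e$ be the edge sent.

The set $D_{p'}(e)$ is an edge. It either equals $e^0$ and so contains $\mathtt0$, or it contains some $b\notin e^0$, by Lemma 4.4(i). The network can thus make $\rho_{\mathtt0}\ge1-\kappa$ or $\rho_b\ge1-\kappa$. By (C4), either $z(p)\ge1-2\kappa$ or $z(p)\le2\kappa$.

*Step 3: the labeling.* Round the responses to words of $\mathcal P$ to the nearest Boolean vectors. In an open play, a clause of (C5) whose literals all round to false would have value at most $2\kappa n_*=1/4$, which is impossible. So the rounded responses satisfy (C5).

By (6.3) and (6.4), the windows they select along $p$ trace a run of $\mathcal A$ on $\psi(p)$. Let $\lambda(\psi(p))$ be the last state of that run. This defines a labeling of $\mathcal P$. If the controller is computable, so are the rounded responses, and hence so are $\psi$, $\psi^{-1}$ and $\lambda$.

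*Step 4: the coder has no spare codewords.* In a play with all rounds masked, the packets depend only on the commands. Let $G(\mathbf e)$ be the word sent under the commands $\mathrm{send}(e_0),\mathrm{send}(e_1),\dots$ given by $\mathbf e$. We claim that, for $p\in\mathcal P$,
$$p\text{ fits }G(\mathbf e)\iff\psi(p)\text{ fits }\mathbf e.\tag{6.6}$$

We use induction on the length. If both sides fail for $(p,\mathbf e)$, they fail for all extensions. If both hold, then $p$ can be received in the masked play. Issue $\mathrm{send}(e)$ next, and let $e'$ be the edge sent. Opening this last round does not affect $e'$, so (C2) and (6.4) give $D_p(e')\subseteq e$.

Both sets are edges, so they are equal. Thus $b\in e'$ exactly when $D_p(b)\in e$. The letter $\bot$ fits on both sides, and (6.6) follows.

A word $\mathbf e$ is determined by the loss-free words that fit it. By (6.6), $G$ is therefore injective. Hence it permutes each finite set $\mathcal E^n$, and it preserves prefixes.

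*Step 5: consistency.* Suppose that $q^1,\dots,q^r\in\mathcal P$ fit $\mathbf e$ and that their labels form a conflict $\Phi$. In a masked play, issue the send commands of $\mathbf e$, followed by $\mathrm{test}(\Phi,1),\dots,\mathrm{test}(\Phi,r-1)$. The word sent does not depend on the outcomes, and it begins with $G(\mathbf e)$. By Step 4 it equals $G(\mathbf e\mathbf e')$ for some $\mathbf e'\in\mathcal E^{r-1}$.

Let $i$ be the least index such that the $i$-th letter of $\mathbf e'$ is $e^0$, with $i=r$ if there is none. Every other edge meets $B\setminus e^0$, so some loss-free word $q'$ of rank $i$ fits $\mathbf e'$.

By (6.6) the network can produce the outcomes $\psi^{-1}(q^iq')$. The window $v$ selected in the last round then starts at $\Phi_i$ and reads $q'$. If we open that round, a clause of (C6) has value $1-z_v\le2\kappa<1-\delta$. This is a contradiction. ∎

We use two standard facts from recursion theory [19]. First, no decidable set contains all machines that accept the blank tape and none that reject it. Second, there are disjoint recursively enumerable sets $J_0,J_1$ such that no computable binary sequence equals $0$ on $J_0$ and $1$ on $J_1$.

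**Theorem 6.4.** Fix any network satisfying (A.3)–(A.4) that is not tame. Consider designs without acknowledgments and the regulation specification.

(i) No algorithm halts on every pair consisting of a nilpotent linear plant and a rational $\eta>0$, and distinguishes the following two cases:

- some symbolic design has error at most $1$;
- every design has error greater than $1+\eta$.

(ii) There are a nilpotent linear plant and $\eta>0$ such that some design has error at most $1$, while every design with a computable controller has error greater than $1+\eta$.

*Proof.* Given a machine, construct the plant above and put $\eta=\delta/M$.

(i) Let $I$ contain only the blank symbol. If the machine accepts, Lemmas 6.1(ii) and 6.2 give the first case. If it rejects, there is no safe computation, and Lemmas 6.3 and 6.1(i) give the second case. An algorithm as described would contradict the first fact.

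(ii) We use a device known from non-recursive tilings [18]. Let $I$ consist of two binary digits. The machine enumerates $J_0$ and $J_1$, keeping its infinite input on a separate track. It rejects if it finds $j\in J_i$ such that the $j$-th input digit differs from $i$.

Safe computations exist, so Lemmas 6.1(ii) and 6.2 give a design with error at most $1$. Suppose a design with a computable controller had error at most $1+\eta$. By Lemmas 6.3 and 6.1(i), $\gamma^\lambda_1$ would be the computable initial configuration of a safe computation. This contradicts the second fact. ∎

**Corollary 6.5.** Under (A.1)–(A.4) and without acknowledgments, the following are equivalent:

- the network is tame;
- $\varepsilon^*$ can be computed to any given precision from $P$ and $\mathcal Q$;
- for all $P$ and $\mathcal Q$, symbolic designs come arbitrarily close to $\varepsilon^*$.

*Proof.* Theorem 5.1 shows that the first statement implies the other two. If the network is not tame, Theorem 6.4(i) refutes the second and Theorem 6.4(ii) refutes the third. ∎

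**Remark 6.6.** For general specifications, $\varepsilon^*$ cannot be approximated within any constant factor over a non-tame network without acknowledgments. Keep the same plants and let $\mathcal Q$ have the states $[[-1,1]^n]_\mu$, all initial, with all transitions allowed. The two cases of Theorem 6.4(i) become $\varepsilon^*\le\mu$ and $\varepsilon^*\ge\eta$, and $\mu$ can be chosen freely.

**Remark 6.7.** The optimal error is also uncomputable for sampled continuous-time plants. Replace $\mathsf A$ by $\mathsf A_\zeta=\mathsf A+\zeta\,\mathrm{Id}$, with $0<\zeta<1$. In both plants the coder learns exactly $x_0$ and the past vectors $\mathsf Bu_t+w_t$, so designs correspond. Their errors differ by at most a known constant times $\sum_j\|\mathsf A_\zeta^j-\mathsf A^j\|$, which tends to $0$ effectively with $\zeta$. The matrix $\mathsf A_\zeta$ has a real Hurwitz logarithm. So the new plant is the sampled form of a stable linear differential equation, with $u$ and $w$ held constant between samples.

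## 7. An illustrative example

Consider a link that carries one bit per sample, with no delay or corruption, and never loses two consecutive packets. Here $\Gamma=I_2$ and $\mathcal F=\{\{0,1\}\}$, so $H=\emptyset$, $r=2$ and $\star=\bot$. The words used in the construction overlap as follows.

| Word sent | Two possible outcome words |
|---|---|
| $\mathtt{00111}$ | $\mathtt0\bot\mathtt{111}$ and $\mathtt{00}\bot\mathtt{11}$ |
| $\mathtt{00011}$ | $\mathtt{00}\bot\mathtt{11}$ and $\mathtt{000}\bot\mathtt1$ |

After receiving $\mathtt0^k\bot$, the controller writes out the $k$-th configuration of the machine. A coder that has sent $\mathtt0^{k+1}\mathtt1^j$ cannot tell whether it is writing configuration $k$ or $k+1$, because the disturbance masks the control input.

If these two configurations violate the transition rule, a test forbids the report $\mathtt0$ in one case and the report $\mathtt1$ in the other. The coder then has no safe bit to send. Staying within the tolerance therefore forces the configurations to form a computation.

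With acknowledgments, Theorem 5.1 applies to this link. It also applies if the dropouts are replaced by any bounded delay. Consequently no effective translation of unacknowledged dropouts into delays can preserve the optimal error for all plants.

Corruption alone gives a less obvious boundary. Take the lossless channel $\Gamma(a)=\{a,a+1\}$ on the integers modulo $n\ge3$. Its packing number is $\lfloor n/2\rfloor$ and its covering number is $\lceil n/2\rceil$. Without acknowledgments, Problem 3.1 is solvable over this channel exactly when $n$ is even.

## 8. Conclusions

For the class of links in Section 3, we have determined when optimal worst-case design can be automated. With prompt acknowledgments, or over a tame link, symbolic designs for incrementally stable plants approach the performance of arbitrary coders and controllers, and they can be computed. Over every other link without acknowledgments, both properties fail already for stable linear plants.

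The negative result uses plants whose dimension grows with the simulated machine. It also uses disturbances that can hide the control input from the sensor. It says nothing about the undisturbed plants of [1], where the controller may signal to the sensor through the plant, as in [20]. Plants of small fixed dimension, and acknowledgments that are themselves late or lost, are not treated here.
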